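# Feedback, kernel decay and the consistency of regularization networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularization networks over stable reproducing kernel Hilbert spaces (RKHSs) are known to be consistent, under a summability condition on covariances, when the regularization parameter decays as $N^{-\alpha}$ with $\alpha<1/2$. Gaussian regression with fixed hyperparameters corresponds instead to $\alpha=1$. This paper asks which exponents are safe in an arbitrary stationary ergodic feedback loop with martingale difference noise. Stability alone guarantees consistency exactly for $\alpha\le 1/2$. For the diagonal impulse response kernel $(1+j)^{-p}$, $p>1$, the exact range is $\alpha\le p/(p+1)$. Above it, one fixed loop with bounded input makes the prediction error unbounded. The stable spline estimator is consistent in every loop for all $\alpha\le1$. Unless the input is a function of its own past, it also recovers the impulse response, at a nearly parametric rate when $\alpha=1$, with no mixing or spectral assumption. Finally, for $\alpha=1$ and kernels decaying as $e^{-W(j)}$, the transition from divergence to consistency is located where $W(W(n)^2)$ is about $\log n$.

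## 1. Introduction

Kernel methods estimate a dynamic system from $N$ input-output pairs through the regularization network (RN)

$$
\hat g_N=\arg\min_{g\in\mathcal H}\ \frac1N\sum_{t=1}^N\big(y_t-g(x_t)\big)^2+\gamma\|g\|_{\mathcal H}^2,
\qquad \gamma=\gamma_0N^{-\alpha}. \tag{1}
$$

Here $x_t$ collects the inputs up to time $t$ and $\mathcal H$ is a RKHS of dynamic systems. The space is called stable if all its members are BIBO stable. The main linear example is given by the stable spline kernel [2,3].

Pillonetto [1] proved that (1) converges to the optimal predictor if this belongs to $\mathcal H$, certain covariances are summable, and $0<\alpha<1/2$. He also argued that stability and consistency are linked. His range of exponents does not depend on the kernel, and it excludes $\alpha=1$, the value given by a fixed Gaussian prior. In open loop the restriction turns out to be unnecessary. But identification data are often collected under feedback, where the input depends on past noise. How much regularization does a stable kernel need in that case, and does the answer depend on how stable the kernel is?

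Two lines of work come close to this question. The first treats dependent data. Under ergodic-type assumptions, consistency is known for a regularization sequence that depends on the unknown process [4,5]. Explicit rates require quantitative conditions on the dependence [6,7], and the classical theory of high-order linear models uses a spectrum bounded away from zero [8].

The second line treats adaptively chosen regressors. The error is then controlled by a log-determinant [9,10], which can be offset by stronger regularization [11]. Least squares can fail along nonstationary adaptive designs [9,12], and the log-determinant cannot in general be removed from confidence bounds [13,14]. The latest result, due to Hu and Simchi-Levi [14], uses a different design for each horizon and chooses the input locations freely. In a dynamic system consecutive input locations are shifts of each other, and inconsistency requires a single stationary process that works for infinitely many horizons. These constraints change the answer: for stable splines the log-determinant may be unbounded, yet no loop causes inconsistency.

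The following results are obtained.

- Stability gives consistency in every loop with bounded input for $\alpha\le1/2$, and this exponent cannot be increased, even for linear systems.
- For diagonal kernels with polynomial decay, the critical exponent is found exactly.
- The stable spline estimator is consistent in every loop up to $\alpha=1$. Any input that is not a function of its own past gives $\ell_1$ error at most $N^{-\alpha/2+o(1)}$.
- For $\alpha=1$, the decay that separates divergence from consistency is faster than every $\exp(-\log^a j)$ and slower than every $\exp(-j^a)$.

Section 2 fixes the setting. Section 3 contains the bounds valid for all kernels. Section 4 treats linear systems and states the main results. The two longer proofs are in the Appendix, after the conclusions.

Throughout, time is discrete, the input is scalar, $\gamma_0>0$ and $0<\alpha\le1$. The noise is a martingale difference sequence. This is more restrictive than [1], which allows correlated errors, but no decay of dependence is required of the input.

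## 2. Brief overview on regularization networks in closed loop

Let $x_t=[u_t\ u_{t-1}\ \ldots]^T$ and $y_t=f_\rho(x_t)+e_t$ with $f_\rho\in\mathcal H$. The space $\mathcal H$ is separable, with measurable kernel $\mathcal K$. Set

$$
\|g\|_x^2=\mathbb E\,g(x_0)^2,\qquad \|g\|_N^2=\frac1N\sum_{t=1}^Ng(x_t)^2 .
$$

In the first norm $g$ is held fixed, so $\|\hat g_N-f_\rho\|_x^2$ is the excess prediction error on a new record from the same loop.

**Definition 1 (loop).** A *loop* is a stationary ergodic process $(u_t,e_t)_{t\in\mathbb Z}$ with $\mathbb Eu_t^2<\infty$ such that, for $\mathcal F_t=\sigma(u_{s+1},e_s:s\le t)$ and some constant $\sigma^2$,

$$
\mathbb E[e_t|\mathcal F_{t-1}]=0,\qquad \mathbb E[e_t^2|\mathcal F_{t-1}]\le\sigma^2 .
$$

The loop is *open* if $u$ and $e$ are independent. The input is *deterministic* if $u_t$ is almost surely a measurable function of $(u_s)_{s<t}$.

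Thus $u_t$ may depend in any way on past outputs and on external signals.

**Definition 2 (loop-consistency and divergence).** The RN is *loop-consistent* if $\|\hat g_N-f_\rho\|_x\to0$ in probability for every $f_\rho\in\mathcal H$ and every loop with

$$
\mathbb E\,\mathcal K(x_t,x_t)<\infty. \tag{2}
$$

It is *divergent* if there are a loop with $|u_t|\le1$ and standard Gaussian white noise $e$, and integers $N_k\to\infty$, such that $\|\hat g_{N_k}\|_x\to\infty$ almost surely when $f_\rho=0$.

For bounded inputs, (2) holds whenever $\mathcal K(x,x)$ is bounded on balls of $\ell_\infty$. This is the stability condition for nonlinear kernels given in [1]. Every stable linear kernel satisfies it, by the closed graph theorem.

In the linear case $\mathcal K(x,a)=x^TKa$, and we work in the RKHS $\mathcal I$ of impulse responses $\theta=(\theta_j)_{j\ge0}$ induced by $K$. Then $g(x_t)=(\theta*u)_t$, and (1) returns an estimate $\hat\theta_N$. A sequence $q$ is identified with the function $\sum_jq_jz^j$ on the unit circle. The symbols $\|q\|_1$, $\|q\|_2$ and $\langle q,q'\rangle$ refer to coefficients. The supremum on the circle is $|q|_\infty$, and $\int$ is the normalized integral over the circle. We write $L=\log N$. The constants $c,C>0$ do not depend on $N$ and may change from line to line.

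## 3. Consistency from stability alone

Let $\phi_t$ represent evaluation at $x_t$, in $\mathcal H$ or in $\mathcal I$. Under (2) the operator $T=\mathbb E\,\phi_t\otimes\phi_t$ has summable eigenvalues $\zeta_i$. By the ergodic theorem, $T_N=N^{-1}\sum_{t=1}^N\phi_t\otimes\phi_t$ converges to $T$ in norm, almost surely. Define

$$
\Gamma(\gamma)=\sum_i\log(1+\zeta_i/\gamma)\ \le\ \sum_i\log\big(1+\|g_i\|_x^2/\gamma\big). \tag{3}
$$

The inequality is Hadamard's and holds for any orthonormal basis $(g_i)$. The next lemma is the standard argument of Lai and Wei [9].

**Lemma 3 (basic inequality).** In any loop satisfying (2), the error $h=\hat g_N-f_\rho$ obeys

$$
\mathbb E\big[\|h\|_N^2+\gamma\|h\|_{\mathcal H}^2\big]\le2\gamma\|f_\rho\|_{\mathcal H}^2+2\sigma^2\Gamma(\gamma)/N .
$$

**Proof:** Put $V_t=N\gamma I+\sum_{s=1}^t\phi_s\otimes\phi_s$, $M_t=\sum_{s=1}^te_s\phi_s$ and $Q_t=\langle M_t,V_t^{-1}M_t\rangle$. The normal equation is $V_Nh=M_N-N\gamma f_\rho$. Hence $\langle h,V_Nh\rangle\le2Q_N+2N\gamma\|f_\rho\|_{\mathcal H}^2$. Since $V_t\ge V_{t-1}$ is $\mathcal F_{t-1}$-measurable,

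$$
\mathbb E[Q_t|\mathcal F_{t-1}]\le Q_{t-1}+\sigma^2\langle\phi_t,V_t^{-1}\phi_t\rangle .
$$

The last inner product is at most the increment of $\log\det(V_t/N\gamma)$. Thus $\mathbb EQ_N\le\sigma^2\,\mathbb E\log\det(I+T_N/\gamma)$. Hadamard's inequality in the eigenbasis of $T$, followed by Jensen's, bounds this by $\sigma^2\Gamma(\gamma)$. ∎

**Proposition 4 (RN consistency for general kernels).** In a loop satisfying (2), $\|\hat g_N-f_\rho\|_x\to0$ in probability in each of the following cases:

1. $\Gamma(\gamma)=O(N\gamma)$, which always holds for $\alpha\le1/2$;
2. the loop is open or the input is deterministic.

**Proof:** In case 1, Lemma 3 gives $\|h\|_{\mathcal H}=O_p(1)$ and $\|h\|_N\to0$. Now use $\|h\|_x^2\le\|h\|_N^2+\|T-T_N\|\,\|h\|_{\mathcal H}^2$. The claim on $\alpha$ follows from $\Gamma(\gamma)\le\operatorname{tr}T/\gamma$.

In case 2, let $R_N=\gamma(T_N+\gamma)^{-1}$, so that $h=V_N^{-1}M_N-R_Nf_\rho$. We have $\|R_N\|\le1$ and $\|R_NT\|\le\gamma+\|T-T_N\|\to0$. Hence $\|R_Nf_\rho\|_x\to0$.

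A deterministic input is entirely $\mathcal F_0$-measurable. So in both situations $e_1,e_2,\ldots$ are, given $u$, centred and uncorrelated with variances at most $\sigma^2$. Therefore

$$
\mathbb E\big[\|V_N^{-1}M_N\|_x^2\,\big|\,u\big]\le\frac{\sigma^2}{N\gamma}\operatorname{tr}(TR_N)\le\frac{\sigma^2}{\gamma_0}\sum_i\min(\zeta_i,\|R_NT\|)\to0. \qquad∎
$$

## 4. The linear system scenario

### 4.1 Stable spline kernels

By Proposition 4, only a nondeterministic input can cause inconsistency. The next lemma shows that every such input excites the first coefficients of the impulse response.

**Lemma 5 (self-excitation).** Suppose the input of a loop is not deterministic. There is a constant $C$ such that, with probability tending to one,

$$
\sum_{j<m}|q_j|\le e^{C\sqrt m}\big(\|q\|_N+N^{-1/5}\|q\|_1\big)
$$

for all $m\ge1$ and all polynomials $q$ of degree at most $\sqrt N$.

The proof is in the Appendix. The remaining coefficients must be controlled by the kernel. Let $\tau(n)=\sum_{j\ge n}K(j,j)^{1/2}$, and let $h^{(n)}$ be the truncation of $h$ to lags below $n$. Since $|h_j|\le K(j,j)^{1/2}\|h\|_{\mathcal I}$, we have, uniformly in $h$,

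$$
\|h-h^{(n)}\|_1\le\tau(n)\|h\|_{\mathcal I},\qquad\|h-h^{(n)}\|_N\le O_p(\tau(n))\,\|h\|_{\mathcal I}. \tag{4}
$$

The subspace $\{h:h^{(n)}=0\}$ has codimension at most $n$. On it, evaluation at $x_t$ has norm at most $\sum_{j\ge n}K(j,j)^{1/2}|u_{t-j}|$. Using in (3) a basis adapted to this subspace gives

$$
\Gamma(\gamma)\le n\log(1+\|T\|/\gamma)+\tau(n)^2\,\mathbb Eu_0^2/\gamma. \tag{5}
$$

**Proposition 6 (stable splines under arbitrary feedback).** Let $K(j,j)\le Ce^{-\beta j}$ with $\beta>0$, as for $K(i,j)=e^{-\beta\max(i,j)}$. Then the RN is loop-consistent for every $\alpha\le1$. If the input is not deterministic, then

$$
\|\hat\theta_N-\theta\|_1=O_p\big(N^{-\alpha/2}e^{C\sqrt{\log N}}\big),
$$

with $C$ depending on the loop and the kernel.

**Proof:** Deterministic inputs are covered by Proposition 4. Otherwise let $h=\hat\theta_N-\theta$ and choose $m=O(L)$ with $\tau(m)\le1/N$. By (5), $\Gamma(\gamma)=O(L^2)$. Lemma 3 then gives $\|h\|_N=O_p(N^{-\alpha/2}L)$ and $\|h\|_{\mathcal I}=O_p(L)$.

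Since $e^{C\sqrt m}N^{-1/5}\to0$, Lemma 5 yields $\|h^{(m)}\|_1\le2e^{C\sqrt m}\|h^{(m)}\|_N$ with probability tending to one. The rate follows from (4). Consistency follows from $\|h\|_x^2\le\|h\|_1^2\,\mathbb Eu_0^2$. ∎

### 4.2 Kernels with polynomial decay

Lemma 5 is useful only for lags up to order $\log^2N$. Slightly beyond that range, feedback can create large errors.

**Definition 7 (regular kernel).** A kernel is *regular* if $K=\operatorname{diag}(\kappa_j)$ with $\kappa_j=e^{-W(j)}$, where $W\ge0$ is nondecreasing and $C^1$ on $[0,\infty)$ and, for some $p>1$ and all large $x$,

$$
p/x\le W'(x)\le Cx^{-3/4}.
$$

Regular kernels are absolutely summable, hence stable.

**Proposition 8 (divergence under feedback).** Let $K$ be regular and $b>2$. Put $m=\lceil L^b\rceil$, and let $d$ be the largest integer with $\kappa_{2d}\ge\gamma m^2$. If

$$
\frac{d\,\kappa_m}{N\gamma\,m^{16}}\to\infty, \tag{6}
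$$

then the RN is divergent.

The proof is in the Appendix. Its mechanism is as follows. The input spectrum has a very flat zero, which leaves some coefficient of lag at most $m$ poorly determined. The controller measures $d$ spurious input-output correlations and changes the input spectrum slightly in response. The $d$ resulting perturbations add up coherently in that coefficient.

**Proposition 9 (exact exponents).**

1. For $K=\operatorname{diag}((1+j)^{-p})$ with $p>1$, the RN is loop-consistent if $\alpha\le p/(p+1)$ and divergent otherwise.
2. The RN is loop-consistent for every stable linear kernel if and only if $\alpha\le1/2$.

**Proof:** The basis $\kappa_j^{1/2}z^j$ in (3) gives $\Gamma(\gamma)=O(\gamma^{-1/p})$. This is $O(N\gamma)$ when $\alpha\le p/(p+1)$, so Proposition 4 applies.

Conversely, $d$ is of order $(\gamma m^2)^{-1/p}$. The ratio in (6) is therefore of order $N^{\alpha/p+\alpha-1}$ times a power of $L$, and it diverges when $\alpha>p/(p+1)$.

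For the second statement, sufficiency is Proposition 4. Necessity follows by taking $p$ close to $1$. ∎

The kernel $\operatorname{diag}((1+j)^{-p})$ is stable exactly when $p>1$. So the exponent $1/2$ of [1] is the limit of the critical exponent at the boundary of stability.

### 4.3 Gaussian regression with fixed hyperparameters

At $\alpha=1$, exponential decay is safe and polynomial decay is not. To locate the transition, define

$$
\Lambda_b(n)=\frac{W\big(W(n)^b\big)}{\log n}.
$$

**Proposition 10 (critical decay).** Let $\alpha=1$ and let $W\ge0$ be nondecreasing.

1. If $K(j,j)\le Ce^{-W(j)}$ and $\Lambda_b(n)\to\infty$ for some $0<b<2$, the RN is loop-consistent. For nondeterministic inputs, $\|\hat\theta_N-\theta\|_1\to0$ in probability.
2. If $K=\operatorname{diag}(e^{-W(j)})$ is regular and $\Lambda_b(n)\to0$ for some $b>2$, the RN is divergent.

**Proof:** (1) We first note that $W(n)/\log n\to\infty$. Indeed, along a subsequence with $W(n)\le C\log n$ we would eventually have $W(n)^b\le n$, and so $\Lambda_b(n)\le C$. It follows that $\tau(n)\le Ce^{-W(n)/4}$.

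Let $n$ be the largest integer with $W(n)<2L$, and let $m=\lceil(2L)^b\rceil$. Then $n=N^{o(1)}$ and $e^{C\sqrt m}=N^{o(1)}$. Inequality (5) at $n+1$ gives $\Gamma(\gamma)=O(nL)$. By Lemma 3, $h=\hat\theta_N-\theta$ satisfies

$$
\|h\|_{\mathcal I}^2=O_p(nL),\qquad\|h\|_N^2=O_p(nL/N).
$$

By Proposition 4 we may assume that the input is not deterministic. Apply Lemma 5 to the truncation of $h$ at lag $\lfloor\sqrt N\rfloor$, using (4) and $\tau(\lfloor\sqrt N\rfloor)=O(1/N)$. This gives $\sum_{j<m}|h_j|\to0$ in probability.

The remaining coefficients have squared $\ell_1$ norm $O_p(e^{-W(m)/2}nL)$. This tends to zero, because $W(m)\ge\Lambda_b(n)\log n$ and $W(m)/\log L\to\infty$.

(2) Apply Proposition 8 with an exponent $b'\in(2,b)$. For large $N$ we have $W(2d+2)\ge L/2$, so $m\le W(2d+2)^b$. Hence $\log m\le W(m)=o(\log d)$. The ratio in (6) is $d^{1-o(1)}$, which diverges. ∎

For example, $W(x)=\log^a(1+x)$ gives divergence for every $a>1$, although the kernel decays faster than any power. On the other hand, $W(x)=\exp(\log^a(1+x))$ gives loop-consistency for every $a>0$.

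**Remark 11 (nonzero systems).** The term $R_Nf_\rho$ in the proof of Proposition 4 tends to zero in $\|\cdot\|_x$ in every loop. The other term depends only on $(u,e)$. So divergence occurs for every $\theta\in\mathcal I$, using the controller that acts on $y-\theta*u$.

## 5. Conclusions

Under arbitrary stationary feedback, the regularization that a linear kernel needs depends on its decay. Stability alone allows exactly $\alpha\le1/2$, and diagonal polynomial decay allows exactly $\alpha\le p/(p+1)$. Stable splines allow $\alpha=1$, because an input that reacts to the noise also excites about $\log^2N$ coefficients, and the kernel suppresses the others.

The kernels lying between the two conditions of Proposition 10 are not classified. The results also do not cover hyperparameters tuned on the data, or models with several input channels. The controller in Proposition 8 is nonlinear and has long memory, and restricted classes of controllers may allow larger exponents.

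## Appendix

### Proof of Lemma 5

Let $w_t=\frac12\big(\tanh u_t-\mathbb E[\tanh u_t\,|\,u_s,\,s<t]\big)$, so that $|w_t|\le1$. Since $\tanh$ is strictly increasing and $u$ is not deterministic, $2c_0:=\mathbb E\,w_tu_t>0$. Put $n=\lfloor\sqrt N\rfloor$, $\tilde u=u1_{[1,N]}$ and

$$
U(q)=N^{-1}\|q*\tilde u\|_2^2+N^{-2/5}\|q\|_2^2,\qquad\epsilon_i=\frac1N\sum_{t=1}^Nw_t\tilde u_{t-i}.
$$

By ergodicity, $\epsilon_0\to2c_0$. For $i\ge1$ the summands are martingale differences, so $\sum_{i=1}^n\epsilon_i^2=O_p(N^{-1/2})$. Moreover,

$$
\Big|\sum_iq_i\epsilon_i\Big|=\frac1N\Big|\sum_{t=1}^Nw_t(q*\tilde u)_t\Big|\le U(q)^{1/2}.
$$

Hence, with probability tending to one, $U(1)\le C$ and $c_0|q_0|\le2U(q)^{1/2}$ for all $q$ of degree at most $n$.

The form $U(q)$ is the integral of $|q|^2$ against a positive density. Let $P$ minimize it among polynomials of degree at most $n$ with $P(0)=1$. Then $s=U(P)\ge c_0^2/4$. By the Bernstein–Szegő theorem [17, Section 1.7], $P$ has no zeros in the closed unit disc, and

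$$
U(q)=s\int|q/P|^2\qquad\text{for }\deg q\le n .
$$

Taking $q=1$ gives $\int|P|^{-2}\le C$. Since $\int\log|P|=0$, we get $\int\log^+|P|=\int\log^+|1/P|\le C$. The Poisson formula then gives $\log|P(z)|\le2C/(1-|z|)$.

Let $r=1-1/(2\sqrt m)$. As $q/P$ is analytic in the disc,

$$
\sum_{j<m}q_j^2\le r^{-2m}\int|q(rz)|^2\le r^{-2m}\max_{|z|=r}|P(z)|^2\int|q/P|^2\le e^{C\sqrt m}\,U(q).
$$

Finally,

$$
\|q*\tilde u\|_2\le\sqrt N\|q\|_N+\|q\|_1\big(\|u1_{(-n,0]}\|_2+\|u1_{(N-n,N]}\|_2\big),
$$

and the bracket is $O_p(N^{1/4})$. The Cauchy–Schwarz inequality completes the proof. ∎

### Proof of Proposition 8

We take $\theta=0$, so that $y=e$. First a large error is produced at one horizon, and then infinitely many horizons are combined. Letting a second experiment depend on the noise in a first one is a known source of bias in adaptive regression [15, Chapter 20; 13]. Hiding rare regimes in an ergodic process is also a familiar idea [16].

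Two standard facts are used.

**(F1)** Suppose a random trigonometric polynomial has its frequencies in an interval of length at most $2N$, and its value at each point is sub-Gaussian with variance proxy $s^2$. Then its supremum has $L^4$ norm at most $Cs\sqrt L$. This is the Salem–Zygmund bound, which follows from Bernstein's inequality and a union bound over $O(N)$ points.

**(F2)** For independent centred symmetric $D\times D$ random matrices, $\mathbb E\|\sum Y_i\|^2\le C\log^2(2D)\sum\mathbb E\|Y_i\|^2$ [18].

Choose $\nu\in(1/2,1)$ with $1+1/\nu<b$, and set

$$
F(z)=\exp\big(-(1-z)^{-\nu}\big).
$$

**Lemma 12 (the filter).**

1. $|F|_\infty\le1$, $\|F\|_1<\infty$, and $\|Fg\|_{\mathcal I}\le C\|g\|_{\mathcal I}$. Both $F$ and $\psi=F^2/\bar F$ are smooth on the circle.
2. For large $N$ there is a polynomial $h$ of degree at most $m$, with nonnegative coefficients summing to one, such that $|Fh|_\infty\le1/N$.
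3. There are trigonometric polynomials $Q$ with real coefficients such that $\|FQ\|_1\le5$ and $\|FQ-1\|_2$ is arbitrarily small.

**Proof:** (1) Let $|z|\le1$. Since $\nu<1$, we have $|F|\le\exp(-c|1-z|^{-\nu})$ on the disc with centre $z$ and radius $c|1-z|$. Cauchy's estimates give $|F^{(k)}|\le(Ck^{1+1/\nu})^k$ on the unit disc. Taking $k$ of order $cj^{\nu/(1+\nu)}$ gives $|F_j|\le C\exp(-cj^{1/3})$.

By regularity, multiplication by $z^j$ has norm at most $\exp(Cj^{1/4})$ on $\mathcal I$. This proves the multiplier bound. Each derivative of $\psi$ along the circle is bounded by $C|F|$ times a power of $|1-z|^{-1}$, so $\psi$ is smooth.

(2) Take $h=\big((1+z+\dots+z^{l-1})/l\big)^{\lceil L\rceil}$ with $l=\lceil C_0L^{1/\nu}\rceil$. At $z=e^{i\omega}$ with $3\pi/l\le|\omega|\le\pi$, we have $|h|\le3^{-L}\le1/N$. At the remaining points $|F|\le1/N$, if $C_0$ is large.

(3) Let $V(\omega)=2(1-|\omega|/2a)_+-(1-|\omega|/a)_+$. Each triangle has nonnegative Fourier coefficients summing to one, so $\|V\|_1\le3$. Also $V=1$ near $\omega=0$, and $\|V\|_2\to0$ as $a\to0$. The function $(1-V)/F$ is Lipschitz, so its Fourier series converges absolutely. Take for $Q$ a long partial sum. ∎

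The loop is built from independent sources: the Gaussian noise $e$, sequences of i.i.d. uniform signs, and clocks with distinct prime periods. A clock is a periodic counter with uniform random phase.

Call a signal $v$ *admissible* if it has zero mean given the clocks and $v_t$ is a fixed bounded function of

- the states of finitely many clocks at time $t$;
- finitely many sign sequences on $[t-r,t+r]$;
- the noises $e_{t-1},\ldots,e_{t-r}$,

for some $r$. Given the clocks, such a signal is finitely dependent. Its spectral density is therefore a trigonometric polynomial. By Hoeffding's inequality on residue classes, $\sum a_tv_t$ is sub-Gaussian with proxy $C\|a\|_2^2$.

**Lemma 13 (one horizon).** Let $v$ be admissible and $\delta>0$. For each large prime $N$ there is an admissible $v'$ with $|v'_t-v_t|\le2\delta$, such that the estimate based on $u=F*v'$ satisfies $\|\hat\theta_N\|_2\to\infty$ in probability as $N\to\infty$.

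**Proof:** Constants may depend on $v$ and $\delta$. Choose $\eta>0$ with $p(1-\eta)\ge1+\eta$, and put

$$
\varepsilon=m^{-4},\qquad n=\lfloor N/L\rfloor,\qquad D=\lfloor N^{1-\eta}\rfloor .
$$

Regularity gives $\kappa_D\le C\gamma N^{-\eta}$, so $2d<D$. By (6), $d/m^{16}\to\infty$.

Let $w$ be a new sign sequence and $v^0=v+\delta w$. Its spectral density $S$ is a fixed trigonometric polynomial with $S\ge\delta^2$. Equip $\mathcal I$ with the inner product

$$
\langle g,h\rangle_A=\langle SFg,Fh\rangle+\gamma\langle g,h\rangle_{\mathcal I}.
$$

For every $g$ and every $A$-orthonormal basis $(g_i)$,

$$
\|Fg\|_2\le C\|g\|_A,\qquad\sum_i\|Fg_i\|_2^2\le Cd+\gamma^{-1}\sum_{j\ge2d+2}\kappa_j\le Cdm^2. \tag{7}
$$

The sum does not depend on the basis. To bound it, use a basis adapted to the subspace of sequences vanishing at lags below $2d+2$.

*Step 1: a poorly determined coefficient.* Let $k_j$ be the $A$-representer of $g\mapsto g_j$. Put $R_{ij}=\langle k_i,k_j\rangle_A$ and $R_{-1,-1}=0$. Then $R_{00}\ge\|1\|_A^{-2}\ge c$.

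The polynomial of Lemma 12(2) has $\|h\|_A^2\le C\gamma/\kappa_m$, and one of its coefficients is at least $1/(m+1)$. Thus

$$
R^*:=\max_{i\le m}R_{ii}\ge c\kappa_m/(\gamma m^2).
$$

If $g_0=0$, then $\|g/z\|_A\le\|g\|_A$, because $W$ is nondecreasing. Maximizing $g_j^2$ over unit vectors with $g_0=0$ gives a Gohberg–Semencul type inequality:

$$
R_{jj}-R_{0j}^2/R_{00}\le R_{j-1,j-1}.
$$

Choose $j\le m$ with $R_{jj}-R_{j-1,j-1}\ge R^*/(m+1)$. The unit vector $a=k_j/\sqrt{R_{jj}}$ then satisfies

$$
g_j^2\ge\frac{c\kappa_m}{\gamma m^3}\langle a,g\rangle_A^2\quad\text{for all }g,\qquad a_0^2=\frac{R_{0j}^2}{R_{jj}}\ge\frac cm. \tag{8}
$$

*Step 2: the controller.* Let $\chi_d$ and $\psi_d$ be the Fourier sums of $SF$ and $\psi$ over lags of modulus at most $d/2$. Their coefficients are real, and their uniform errors are $O(1/d)$.

Take a new clock of period $N$, with phase $t_0\in\{0,\ldots,N-1\}$. Let $J_1=(t_0,t_0+n]$ and $J_2=(t_0+n,t_0+2n]$. In the rest of the proof $k$ ranges over $d\le k<2d$. Define

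$$
\xi_k=\sum_{t\in J_1}e_t\,(\chi_dz^k*w)_t,\qquad B=\frac{\varepsilon}{L^2\sqrt{dN}}\,\psi_d\sum_k\xi_kz^k, \tag{9}
$$

and reset $B$ to zero if $|B|_\infty>\varepsilon$. The polynomial $B$ has degree below $3d$.

Form the burst $B*(w1_{J_2})$. Repeat the construction in every period, with that period's data, and let $f$ be the sum of the bursts. Their supports are disjoint. With $\operatorname{sat}$ denoting saturation at $\pm1$, set

$$
v^1=v^0+\delta f,\qquad v'=v^0+\delta\operatorname{sat}f .
$$

Let $\mathcal G$ be generated by all the sources except the signs $w_t$ with $t$ in a translate of $J_2$ by a multiple of $N$. Every $B$ is $\mathcal G$-measurable. Given $\mathcal G$, the signal $f$ is symmetric and $3d$-dependent, and $\sum a_tf_t$ is sub-Gaussian with proxy $\varepsilon^2\|a\|_2^2$ for any fixed sequence $(a_t)$. Also $f_t$ involves only noises before time $t$. Hence $v'$ is admissible.

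Since $\varepsilon^{-2}\ge L^{16}$, both $\mathbb P(|f_t|>1)$ and $\mathbb E(f_t-\operatorname{sat}f_t)^2$ are at most $N^{-3}$. So $v'=v^1$ on $(-D,N]$ with probability tending to one. The spectral density of $f-\operatorname{sat}f$ is at most $7dN^{-3}$, and therefore

$$
\mathbb E\,(q*\operatorname{sat}f)_t^2\le C\varepsilon^2\|q\|_2^2. \tag{10}
$$

For an interval $J$ of length at most $N$, define $(E_Jq)_s=\sum_{t\in J}e_tq_{t-s}$. By (F1), $E_J$ has norm $O_p(\sqrt{NL})$ on $\ell_2(\mathbb Z)$. We have $\xi_k=\langle\lambda_k,w\rangle$ with $\lambda_k=E_{J_1}(\chi_dz^k)$, and

$$
\Big\|\sum_kc_k\lambda_k\Big\|_2^2\le O_p(NL)\sum_k|c_k|^2\quad\text{uniformly in }(c_k). \tag{11}
$$

Applying (F1) given $e$ and the clocks shows that the polynomial $B$ in (9) has supremum $O_p(\varepsilon/L)$. So, with probability tending to one, it is not reset and

$$
t_0+2n+3d+D\le N. \tag{12}
$$

Events of vanishing probability are discarded below.

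*Step 3: the empirical norm.* Define the self-adjoint operator $\Delta$ by $\langle g,(I+\Delta)g\rangle_A=\|g\|_N^2+\gamma\|g\|_{\mathcal I}^2$. We claim that, uniformly in $g$ and $h$,

$$
\langle g,\Delta h\rangle_A=\frac{\delta^2n}N\big\langle(B+\bar B)Fg,Fh\big\rangle+O_p(\varepsilon^2)\|g\|_A\|h\|_A. \tag{13}
$$

For a signal $s$ and an interval $J$, let $H_J=|\sum_{t\in J}s_tz^t|_\infty$. Then $\|q*(s1_J)\|_2\le H_J\|q\|_2$. If $|J|\le2N$, (F1) gives $\mathbb EH_J^4\le C|J|^2L^2$ for $s=v^0$ and $s=v^1$. The saturation bound then gives $\mathbb EH_J^2\le C|J|L$ for $s=v'$.

Split $Fg=q+\tilde q$, where $q$ contains the lags below $D$. Cut $\tilde q$ into pieces of $N$ consecutive lags. For $1\le t\le N$, the $i$-th piece acts on $v'$ in a window $J^{(i)}$ of length at most $2N$. By the Cauchy–Schwarz inequality,

$$
\frac1N\sum_{t=1}^N(\tilde q*v')_t^2\le\frac1N\sum_{i\ge0}H_{J^{(i)}}^2\kappa_{D+iN}\,\|Fg\|_{\mathcal I}^2=O_p(LN^{-\eta})\|g\|_A^2 .
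$$

Here we used $\kappa_{D+iN}\le\kappa_D(1+i)^{-p}$. Likewise $\|\tilde q\|_2^2\le CN^{-\eta}\|g\|_A^2$. It remains to treat $q$.

Let $G^l$, $l=0,1$, be the matrix with entries $N^{-1}\sum_{t=1}^Nv^l_{t-i}v^l_{t-i'}$, $0\le i,i'<D$. Cut $[1,N]$ into blocks of length at most $D$. Each block contributes a matrix of norm at most $H_J^2/N$, for a window with $|J|\le2D$. Blocks with indices congruent modulo five are independent given $\mathcal G$. For $v^0$ they are also independent given the clocks alone. By (F2), the three matrices

$$
G^1-\mathbb E[G^1|\mathcal G],\qquad G^0-\mathbb E[G^0|\mathcal G],\qquad G^0-\mathbb E[G^0|\text{clocks}]
$$

have norm $O_p(L^2N^{-\eta/2})$.

Given the clocks, the covariances of $v^0$ have a fixed finite range and a fixed period. As the clock periods are coprime, their averages over a period are the unconditional covariances. So $\mathbb E[G^0|\text{clocks}]$ is within $O(1/N)$, in norm, of the Toeplitz matrix of $S$.

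Under (12), the response of $q$ to each sign in $J_2$ lies wholly in $[1,N]$. The responses to signs in other translates of $J_2$ miss $[1,N]$. Thus

$$
q^T\,\mathbb E[G^1-G^0|\mathcal G]\,q=\frac{\delta^2n}N\big(\|(1+B)q\|_2^2-\|q\|_2^2\big).
$$

Since $|B|_\infty\le\varepsilon$ and $L^2N^{-\eta/2}=o(\varepsilon^2)$, these estimates prove (13). In particular $\|\Delta\|=O_p(\varepsilon)$.

*Step 4: expansion of the estimate.* The normal equation is $(I+\Delta)\hat\theta_N=g^0+g^1$, where

$$
\langle g^0,g\rangle_A=\frac1N\sum_{t=1}^Ne_t(Fg*v^0)_t,\qquad\langle g^1,g\rangle_A=\frac\delta N\sum_{t=1}^Ne_t(Fg*\operatorname{sat}f)_t .
$$

For fixed $g$ these are martingale sums. Their variances are at most $C\|Fg\|_2^2/N$ and, by (10), $C\varepsilon^2\|Fg\|_2^2/N$. Hence (7) gives

$$
\|g^0\|_A=O_p(m\sqrt{d/N}),\qquad\|g^1\|_A=O_p(\varepsilon m\sqrt{d/N}),\qquad\langle a,g^0+g^1\rangle_A=O_p(N^{-1/2}).
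$$

Put $\pi_k=(\psi_dz^k+\bar\psi_dz^{-k})Fa$. Let $r_k$ be the $A$-representer of $g\mapsto\langle\pi_k,Fg\rangle$, and let $q_k=Fr_k$. These vectors are nonrandom, and (7) bounds $\|r_k\|_A$ and $\|q_k\|_2$ by a constant. Expand $(I+\Delta)^{-1}$ to first order and use (9) and (13). This gives

$$
\langle a,\hat\theta_N\rangle_A=-\frac{\delta^2n\,\varepsilon}{N^2L^2\sqrt{dN}}\,Y+O_p\big(N^{-1/2}+\varepsilon^2m\sqrt{d/N}\big), \tag{14}
$$

where

$$
Y=\sum_k\xi_k\sum_{t=1}^Ne_t(q_k*v^0)_t .
$$

*Step 5: the size of $Y$.* Write $Y=\sum_k\langle\lambda_k,w\rangle\big(Z_k+\delta\langle\lambda_k',w\rangle\big)$, with $Z_k=\sum_{t=1}^Ne_t(q_k*v)_t$ and $\lambda_k'=E_{[1,N]}q_k$. We have $\mathbb EZ_k^2\le CN$ and $\max_k\|\lambda_k'\|_2^2=O_p(NL)$.

Condition on all the sources except $w$. By (11), the part of $Y$ that is linear in $w$ has variance $O_p(N^2Ld)$. The quadratic part has variance at most $2\delta^2\|\sum_k\lambda_k\otimes\lambda_k'\|_{HS}^2=O_p(N^2L^2d)$. Hence

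$$
Y=\delta\sum_k\langle\lambda_k,\lambda_k'\rangle+O_p(NL\sqrt d).
$$

Next, $\langle\lambda_k,\lambda_k'\rangle=\sum_{t\in J_1}\sum_{t'=1}^Ne_te_{t'}c_k(t'-t)$, where $c_k$ is the coefficient sequence of $q_k\bar\chi_dz^{-k}$. Since $\|c_k\|_2\le C$, this Gaussian quadratic form has variance at most $CN$ given the clocks. Under (12) its mean is $n\langle q_k,\chi_dz^k\rangle$. As $d\le N$,

$$
Y=\delta n\sum_k\langle q_k,\chi_dz^k\rangle+O_p(NL\sqrt d). \tag{15}
$$

Because $\kappa_k\ge\gamma m^2$, we have $\gamma|\langle r_k,z^k\rangle_{\mathcal I}|\le C/m$. Therefore

$$
\begin{aligned}
\langle q_k,\chi_dz^k\rangle&=\langle SFr_k,Fz^k\rangle+O(1/d)=\langle r_k,z^k\rangle_A+O(1/m)\\
&=\langle\pi_k,Fz^k\rangle+O(1/m)\\
&=\int\psi|F|^2a+\int\bar\psi_d|F|^2a\,z^{-2k}+O(1/m).
\end{aligned}
$$

The first integral is $\int F^3a=F(0)^3a_0$, by analyticity. By Bessel's inequality, the second integrals sum over $k$ to $O(\sqrt d)$. Now (8), (15) and $d/m^{16}\to\infty$ give $|Y|\ge c\,nd/\sqrt m$ with probability tending to one.

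Since $L^2\le m$, the main term of (14) has modulus at least $cm^{-13/2}\sqrt{d/N}$. The remainder is $O_p(m^{-7}\sqrt{d/N})$. By (8), with probability tending to one,

$$
\|\hat\theta_N\|_2^2\ge\hat\theta_{N,j}^2\ge\frac{c\,d\,\kappa_m}{N\gamma\,m^{16}},
$$

and this diverges by (6). ∎

**Combining the horizons.** We need two observations for fixed $N$, both on the event $\sum_{t=1}^Ne_t^2\le4N$.

First, comparing the objective at $\hat\theta_N$ and at zero gives $\gamma\|\hat\theta_N\|_{\mathcal I}^2\le4$. So $\|\hat\theta_N\|_1\le C_N$, for a constant $C_N$ independent of the input.

Second, for inputs bounded by one, $\hat\theta_N$ is a Lipschitz function of $(\phi_1,\ldots,\phi_N)$. For two such inputs,

$$
\|\phi_t-\phi_t'\|_{\mathcal I}^2=\sum_j\kappa_j(u_{t-j}-u'_{t-j})^2 .
$$

Let $C_F=2\|F\|_1+5$, $\delta_1=1/(2C_F)$ and $v^{(0)}=0$. Given an admissible $v^{(k-1)}$ and $\delta_k>0$, proceed as follows.

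1. Apply Lemma 13 with $\delta=\delta_k$ and a prime $N=N_k$ larger than all previous periods. Take it so large that, with probability at least $1-\delta_k$, both $\sum_{t=1}^Ne_t^2\le4N$ and $\|\hat\theta_N\|_2\ge k\delta_k^{-3/2}+3$.

2. By Lemma 12(3), choose $Q_k$ with $\|FQ_k\|_1\le5$ and $\|FQ_k-1\|_2\le1/C_N$. Then $\|FQ_kg\|_2\ge\|g\|_2-1$ whenever $\|g\|_1\le C_N$.

3. Take new signs $w'$ and a new clock of large prime period $P$. Let $\iota_t=1$ during $\lceil\delta_kP\rceil$ consecutive instants of each period, and $\iota_t=0$ otherwise. Define the admissible signal
$$
v^{(k)}=v'+\delta_k\,Q_k*(\iota w').
$$
For large $P$, with probability at least $1-2\delta_k$, $\iota$ vanishes on $[-\sqrt P,\sqrt P]$. On this event and that of item 1, the new term changes $\hat\theta_N$ by at most $1$ in $\ell_2$, provided $P$ is large enough. This follows from the second observation and dominated convergence.

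4. Choose $\delta_{k+1}\le\delta_k/2$ so small that changing the input uniformly by at most $2C_F\delta_{k+1}$ changes $\hat\theta_{N_k}$ by at most $1$ in $\ell_2$.

Stage $k$ changes the input by at most $C_F\delta_k$. So $F*v^{(k)}$ converges uniformly to a signal $u$ with $|u_t|\le1$.

Clocks with distinct prime periods are jointly ergodic, and so is their product with the i.i.d. sources. Each $u_t$ depends only on clocks, signs and earlier noises. Hence $(u,e)$ is a loop.

For this input, $\|FQ_k\hat\theta_{N_k}\|_2\ge k\delta_k^{-3/2}$ with probability at least $1-3\delta_k$. Reversing the signs $w'$ of stage $k$ reverses the term added in item 3 and leaves the rest of $u$ unchanged. That term is therefore uncorrelated with the rest, and

$$
\|g\|_x^2\ge\delta_k^3\|FQ_kg\|_2^2\qquad\text{for all }g\in\mathcal I .
$$

Thus $\mathbb P(\|\hat\theta_{N_k}\|_x\ge k)\ge1-3\delta_k$. The Borel–Cantelli lemma completes the proof. ∎
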